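# Multiple-Instance Learning under Arbitrary Backgrounds by Locating Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the distribution of positive instances, and with it the instance likelihood ratio, can be learned from bags whose other members are arbitrary. The classes may overlap and the witness rate may vary. The background may be dependent and may differ between positive and negative bags, provided the witnesses are drawn independently of it. For bags of size $k$, we prove that at most $k$ witness distributions fit the data, and that the minimax rate for listing them from $n$ bags is $n^{-1/(2k)}$. Given a rough detector with recall $p<1/2$, both the optimal list size and the $k$ in this rate become $(1-2p)k+O(\sqrt k)$, at any fixed false alarm rate in $(0,1)$. Once the recall reaches $1/2$ and exceeds the false alarm rate, the ambiguity disappears. An explicit signed reweighting then attains the optimal rate $k\,n^{-1/(2m)}$, where $m$ bounds the median number of witnesses. Combined with convex programs, it turns a biased score into a consistent estimate of the likelihood ratio.

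## 1 Introduction

In Multiple Instance Learning (MIL) [1], labels are attached to bags of instances. A positive bag is known to hold at least one positive instance, called a witness, but not which one. The rest of the bag is background. Much of the appeal of MIL is the prospect of learning what the witnesses look like, as when an object is located using image labels alone.

Li and Sminchisescu [2] approached this through the likelihood ratio between positive and negative instances, and obtained a convex program. Their scores separate the classes well but are biased, and they left open a theory that would supply the correct threshold. They also stressed that the witness rate, which is preset in [3], is unknown and need not be the same in every bag.

Existing theory covers only parts of this situation. Blum and Kalai [4] treat independent instances labeled by a deterministic concept. Sabato and Tishby [5] allow any dependence, but their guarantees concern bag labels. Doran and Ray [6] learn deterministic instance concepts when every negative instance also tends to occur in negative bags. Other analyses take the background to be distributed alike in both kinds of bags [7], or cut the bags from one i.i.d. stream [8]. Even with a common background, pooling the instances leaves a mixture problem that needs a further condition, such as irreducibility [9], a bound on the posterior [10], or independent features [11]. We know of no earlier identification result or rate for the witness distribution that allows overlapping classes together with an unrestricted background.

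In this paper we observe that the MIL constraint forces an observable polynomial to vanish at a point determined by the witnesses. The difficulty of learning is governed by how many other zeros can compete with that point. We compute this number to first order and show that it controls both non-identifiability and sample complexity. It decreases linearly in the recall of a detector, and the linear term vanishes at recall $1/2$. From there on, a simple estimator recovers the whole witness distribution, including the part that the detector never sees.

Several ingredients have precedents. Generating functionals multiply under independent superposition, which Clark [12] uses to remove a known component. Closest to our identification argument, Lamy [13] recovers the distributions of anonymous bidders from polynomial roots when all bids are independent. Reading a linear factor from a gradient is the idea of generalized PCA [14], and improving a weak predictor through independence is the idea of co-training [15]. Alternating geometric weights, and a transition at $1/2$, occur in lossy population recovery [16, 17]. There the erasure rate is known and the sample complexity stays polynomial on both sides. We use lists of candidates as in [18].

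## 2 Algebraic Reformulation of the Multiple Instance Constraint

Bags contain $k\ge2$ instances from a measurable space $\mathcal X$. Smaller bags can be padded with dummy background. A positive bag $B$ is generated in two steps.

1. A witness count $J\in\{1,\dots,k\}$ and a background $B_0\in\mathcal X^{k-J}$ are drawn from an **arbitrary** joint law.
2. Then $J$ witnesses are drawn i.i.d. from a law $P$, **independently** of step 1, and are shuffled together with $B_0$.

A *model* consists of $P$ and the law of $(J,B_0)$. Some assumption like step 2 is needed, since otherwise any rule that picks a member of each bag could be said to pick the witness.

We observe $n$ independent positive bags. Write $P\phi=\int\phi\,dP$. Accuracy is measured by $\|P-P'\|_\Phi=\sup_{\phi\in\Phi}|P\phi-P'\phi|$, where $\Phi$ is a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, with $d\ge1$. For a failure probability $\beta$, put

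$$\delta=C_0\sqrt{\frac{d+\log(1/\beta)}{n}},$$

with $C_0$ a sufficiently large absolute constant. This is the accuracy that $n$ labeled witnesses would give.

For bounded $u$, independence gives

$$F(u):=\mathbb E\prod_{x\in B}u(x)=\sum_{j\ge1}\Pr(J=j)\,(Pu)^j\;\mathbb E\Big[\prod_{x\in B_0}u(x)\,\Big|\,J=j\Big].\tag{1}$$

The MIL constraint says that there is no term with $j=0$. Hence $Pu=0$ implies $F(u)=0$, whatever the background does. In particular, for every bounded $\psi$, the monic polynomial of degree $k$

$$g_\psi(a)=\mathbb E\prod_{x\in B}\big(a-\psi(x)\big)\qquad\text{satisfies}\qquad g_\psi(P\psi)=0.\tag{2}$$

To choose among the zeros we may have a *detector*, that is, a known set $A\subseteq\mathcal X$. Let $N(\cdot)$ count the instances in $A$. The *recall* is $P(A)$, and the *false alarm rate* is $\max_j\Pr(N(B_0)\ge1\mid J=j)$. For $1\le m\le k$, let $\mathcal M=\mathcal M(k,m,p,q)$ be the class of models with

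$$\Pr(J\le m)\ge\tfrac12,\qquad\text{recall}\ge p,\qquad\text{false alarm rate}\le q.$$

The choice $A=\emptyset$, $p=0$, $m=k$ imposes no restriction at all.

Let $L=L(k,m,p,q)\le k$ be the largest number of zeros in $[p,1]$, counted with multiplicity, that $g_{1_A}$ can have in such a model, over all $\mathcal X$ and $A$.

**Theorem 1** *a) Within $\mathcal M$, at most $L$ witness laws are compatible with any one bag law.*

*b) There is an estimator that outputs at most $L$ laws such that, for every model in $\mathcal M$, with probability at least $1-\beta$ one of them satisfies $\|\hat P-P\|_\Phi\le C\delta^{1/L}$. The constant $C$ depends only on $k,m,p,q$.*

All proofs are in the Appendix. Theorem 1 uses no negative bags, and the list does not grow with the dimension or the accuracy. The next result evaluates $L$ and shows that both parts of Theorem 1 are sharp to first order in $k$.

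**Theorem 2** *Fix $m\ge1$, $0\le p<1/2$ and $0<q<1$. There is $C=C(m,p,q)$ such that for every $k\ge\max(m,2)$ some integer $\ell\ge1$ satisfies*

$$(1-2p)k-Ck^{1/3}\log^{2/3}k\;\le\;\ell\;\le\;L\;\le\;(1-2p)k+C\sqrt k,\tag{3}$$

*with $\ell=L=k$ when $p=0$, and has the following properties. Both hold already for the models in $\mathcal M$ with exactly one witness per bag.*

*a) Some bag law is compatible with $\ell$ different witness laws.*

*b) For each integer $d\ge2\log_2k+8$ there are $\mathcal X,A,\Phi$ on which any estimator that lists at most $k$ candidates, and attains error $\varepsilon\le c$ with probability $3/4$, needs $n\ge c\,d/\varepsilon^{2\ell}$. Here $c>0$ depends only on $k,p,q$.*

Without a detector, the sample complexity at fixed $k$ is therefore $\Theta(d/\varepsilon^{2k})$. A detector of recall $p$ removes a fraction $2p$ of the candidates and of the exponent. For example, take a detector that finds a quarter of the witnesses and fires on one background in a million. For large $k$ it still leaves about $k/2$ candidates in the worst case, and the exponent of $1/\varepsilon$ is about $k$.

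## 3 Witness Distribution Estimation

Now suppose that $p\ge1/2$ and $q<p$, and set $\gamma=1-q/p$. Let $N_{-i}$ be the number of detections in the bag other than at $x_i$. With $0^0=1$, define

$$f(z)=\mathbb E\,z^{N(B)},\qquad T_z(\phi)=\mathbb E\sum_{x_i\in B}z^{N_{-i}}\phi(x_i).$$

At $z_0=1-1/P(A)$, the factor $z_0^{1_A(x)}$ has mean zero under $P$. The weight of every background instance contains such a factor, because the bag has a witness. So the background cancels from $T_{z_0}$ exactly. Recall at least $1/2$ is precisely the condition $|z_0|\le1$, which keeps the weights bounded.

We do not know $z_0$, and several witnesses in a bag would cancel each other there. Both problems are handled by stopping slightly to the right of the zero. Let hats denote empirical averages, and define

$$\hat z=\max\{z\in[-1,1]:\hat f(z)\le2\delta\},\qquad\hat P\phi=\frac{\hat T_{\hat z}(\phi)}{\hat T_{\hat z}(1)}.\tag{4}$$

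If either expression is undefined, the output is arbitrary. Thus $\hat P$ is a signed weighting of the training instances. It is computed by counting detections and solving one univariate polynomial equation, and it uses none of $m,p,q$.

Let $G(t)=\mathbb E\,t^J$, an increasing bijection of $[0,1]$.

**Theorem 3** *Suppose that the recall is at least $p\ge1/2$ and the false alarm rate is at most $q<p$. If $3\delta\le\gamma$ and*

$$\varepsilon:=\frac{8k}{\gamma}\,G^{-1}\!\Big(\frac{3\delta}{\gamma}\Big)\le1,$$

*then $\|\hat P-P\|_\Phi\le\varepsilon$ with probability at least $1-\beta$. In particular, on $\mathcal M(k,m,p,q)$, any error $\varepsilon\le1$ is attained with*

$$n=O\Big(\frac{d+\log(1/\beta)}{\gamma^2}\Big(\frac{8k}{\gamma\varepsilon}\Big)^{2m}\Big).$$

If a fixed fraction of the bags has a single witness, this is the supervised rate $n^{-1/2}$, at the cost of a factor $O(k)$. Additional witnesses slow the rate, because a bag that always has many of them says little about where background ends and witness begins. None of the exponents can be improved.

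**Theorem 4** *Fix $m$ and $p<1$. There is $c=c(m,p)>0$ such that estimating $P$ on $\mathcal M(k,m,p,0)$ to error $\varepsilon\le c$, with probability $3/4$, requires*

*a) $n\ge c\,d/\varepsilon^{2m}$ for some $\Phi$, for each $d\ge8$;*

*b) $n\ge c\,(k/\varepsilon)^{2m}$ for some $\Phi$ consisting of a single function.*

We also obtain an exact criterion. For $p,q\in(0,1)$, *the bag law determines $P$ within $\mathcal M(k,m,p,q)$ for all $k$ if and only if $p\ge1/2$ and $q<p$.* Sufficiency follows from Theorem 3 by letting $n\to\infty$. Theorem 2a excludes $p<1/2$. If $q\ge p$, take two independent instances with different laws, each giving $A$ mass $p$, and pad the bag outside $A$. Either instance can be the witness.

## 4 Likelihood Ratio and Instance Classification

The detector can be obtained from the convex program of [2]. Take a nonnegative score $h$, set the width of their insensitive zone to zero, and scale the bag constraint to one. Minimizing their $L_1$ loss over the latent targets leaves $(1-\sum_{x\in B}h(x))_+$. Let $Q$ be the law of an instance from a negative bag. With weight $\kappa$ on the negatives, the population objective is

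$$\mathcal L(h)=\mathbb E\Big(1-\sum_{x\in B}h(x)\Big)_++\kappa\,Qh.$$

**Proposition 1** *Suppose that $\Pr(J\le m)\ge1/2$, and that $h\ge0$ satisfies $\mathbb E[\sum_{x\in B_0}h(x)\mid J=j]\le\kappa\,Qh$ for all $j$. If $\mathcal L(h)\le\eta:=2^{-m-3}$, then the detector that fires at each instance independently with probability $1-\eta^{h(x)}$ has recall at least $1/2$ and false alarm rate at most $1/3$.*

The assumption on the background holds with $\kappa=k$ when its instances have marginal law $Q$ given $J$, and a larger $\kappa$ allows a shift. The score must be trained on separate bags. It only has to reach a constant loss, so it may remain biased.

The bias is removed by a second convex program. Let $\mathcal H$ be a convex class of functions with values in $[0,b]$, with $\mathcal H/b\subseteq\Phi$. Let $\hat Q$ be the empirical law of $n$ independent negative instances, and take

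$$\hat h\in\arg\min_{h\in\mathcal H}\ \tfrac12\hat Qh^2-\hat Ph.\tag{5}$$

The signed weights enter only the linear term, so (5) is convex.

**Corollary 1** *In the setting of Theorem 3, suppose that $\Lambda=dP/dQ$ exists and lies in $L_2(Q)$. With probability at least $1-2\beta$,*

$$\|\hat h-\Lambda\|_{L_2(Q)}^2\le\inf_{h\in\mathcal H}\|h-\Lambda\|_{L_2(Q)}^2+4b\varepsilon+2b^2\delta.$$

*For classes $P$ and $Q$ with positive prior $\pi\in(0,1)$, thresholding $\hat h$ at $(1-\pi)/\pi$ has excess 0-1 risk at most $\pi\|\hat h-\Lambda\|_{L_2(Q)}$.*

The nominal threshold is thus the right one. If $\mathcal H$ grows slowly enough to approximate $\Lambda$, the classifier is Bayes consistent.

The witness rate $\rho=\mathbb EJ/k$ can be estimated too when the pooled background has law $Q$. In that case $Q(A)\le q$ and

$$\rho=\frac{\mathbb EN(B)/k-Q(A)}{P(A)-Q(A)}.$$

The denominator is at least $\gamma/2$. Theorem 3 estimates $P(A)$, and the other terms are observable frequencies.

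## 5 Conclusion

Independence of the witnesses from the background is enough to learn their distribution up to a short list. The length of the list and the exponent of the sample complexity follow the law $(1-2p)k$. From recall $1/2$ on, with false alarms rarer than that recall, one zero of one polynomial yields the likelihood ratio with its correct threshold.

Some questions remain. The constants in Theorems 1b and 2b depend on $k$, and the list estimator is not claimed to be efficient. The second-order terms in (3) do not match. Theorem 4 shows that the factors $d$ and $k^{2m}$ are each necessary, but not that their product is. We have not evaluated the method experimentally.

## Appendix: Proofs

### A.1 Sampling Error

We adopt the usual measurability conventions and use two standard facts.

- A $[0,1]$-valued class of pseudo-dimension $d$ has $L_2$ covering numbers at most $(C/\eta)^{Cd}$ under every probability measure [21, Theorem 2.6.7].
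- If a $[-1,1]$-valued class has uniform covering numbers at most $(C/\eta)^v$, its empirical means are uniformly within $O(\sqrt{(v+\log(1/\beta))/n})$ of their expectations, with probability $1-\beta$. This is [21, Theorem 2.14.1] with the bounded differences inequality.

Let $\Psi$ consist of the convex combinations of $0$, $1_A$ and at most $k^2$ members of $\Phi$.

**Lemma 1** *Each of the following holds with probability at least $1-\beta$.*

*(i) $|\hat g_\psi(a)-g_\psi(a)|\le C_k\delta$ for all $\psi\in\Psi$ and $a\in[0,1]$, where $C_k$ depends only on $k$.*

*(ii) $|\hat f(z)-f(z)|\le\delta$ and $|\hat T_z(\phi)-T_z(\phi)|\le k\delta$ for all $z\in[-1,1]$ and $\phi\in\Phi\cup\{1\}$.*

*(iii) $|\hat Q\phi^2-Q\phi^2|\le\delta$ for all $\phi\in\Phi$.*

*Proof.* For (i), the product in (2) is 1-Lipschitz in each factor. Cover $a$, the convex weights, and the $k^2$ members of $\Phi$, the last under the pooled instance measure. This gives covering numbers at most $(C_k'/\eta)^{C_k'd}$. Part (iii) holds because squaring is Lipschitz on $[0,1]$.

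For (ii), write $z=sy$ with $s=\pm1$ and $y\in[0,1]$. For integers $0\le\nu\le k$,

$$z^\nu=\sum_{a<k}(y^a-y^{a+1})\,s^\nu1\{\nu\le a\}+y^ks^\nu1\{\nu\le k\}.$$

This is a convex combination, so it suffices to treat the weights $s^\nu1\{\nu\le a\}$. Thresholds have VC dimension one, which settles the claim for $f$. The functions $(x,\nu)\mapsto s^\nu1\{\nu\le a\}\phi(x)$ have covering numbers at most $(C/\eta)^{Cd}$. By Jensen's inequality, a cover on the pooled pairs $(x_i,N_{-i})$ is also a cover for the bag averages $k^{-1}\sum_i$. ∎

### A.2 Proof of Theorem 1

The polynomial $g_{1_A}$ is a continuous function of $P(A)$, the law of $J$, and the conditional laws of $N(B_0)$. These range over a compact set. Hence the polynomials $g_{1_A}$ form a compact set $\mathcal K$.

There is $\eta\in(0,1/2)$ such that every monic polynomial of degree $k$, with coefficients within $\eta$ of a member of $\mathcal K$, has at most $L$ complex zeros within $2\eta$ of $[p,1]$. Otherwise, letting $\eta\to0$ and using continuity of zeros, we would find a member of $\mathcal K$ with $L+1$ zeros in $[p,1]$. Call the zeros within $2\eta$ of $[p,1]$ *near*.

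Put $\tau=\eta/(k2^k)$, and let $\psi\in\Psi$ satisfy $\|\psi-1_A\|_\infty\le\tau$. The coefficients of $g_\psi$ are, up to sign, expected elementary symmetric functions of the values $\psi(x_i)$. They are therefore within $\eta$ of those of $g_{1_A}$. If $a$ is within $\eta$ of $[p,1]$, each zero that is not near is at distance at least $\eta$ from $a$. Factoring $g_\psi$ gives

$$|g_\psi(a)|\le\delta'<\eta^k\quad\Longrightarrow\quad a\text{ is within }(\delta'/\eta^k)^{1/L}\text{ of a near zero.}\tag{6}$$

Call a law $P'$ *plausible* if $P'(A)\ge p$ and $|\hat g_\psi(P'\psi)|\le C_k\delta$ for all $\psi\in\Psi$. On the event of Lemma 1(i), $P$ is plausible by (2), and every plausible $P'$ has $|g_\psi(P'\psi)|\le\delta':=2C_k\delta$. Set

$$s=\frac{L(L+1)}2\le k^2,\qquad\varepsilon=\frac{9s^2}{\tau}\Big(\frac{\delta'}{\eta^k}\Big)^{1/L}.$$

We may assume $\delta'<\eta^k$, since otherwise $\varepsilon\ge1$.

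Suppose that $P_0,\dots,P_L$ are plausible and pairwise more than $\varepsilon$ apart. For $i<j$, choose $\phi_{ij}\in\Phi$ with $|P_i\phi_{ij}-P_j\phi_{ij}|>\varepsilon$. Let

$$\psi=(1-\tau)1_A+\frac\tau s\sum_{i<j}\lambda_{ij}\phi_{ij},$$

with the $\lambda_{ij}$ independent and uniform on $[0,1]$. Then $\psi\in\Psi$ and $\|\psi-1_A\|_\infty\le\tau$.

The difference $P_i\psi-P_j\psi$ is affine in $\lambda_{ij}$, with slope exceeding $\tau\varepsilon/s$ in absolute value. So its absolute value is at most $\tau\varepsilon/(4s^2)$ with probability at most $1/(2s)$. By a union bound, for some $\psi$ the $L+1$ numbers $P_i\psi$ are pairwise more than $\frac94(\delta'/\eta^k)^{1/L}$ apart. Each is within $\tau$ of $[p,1]$. By (6), two of them are within $(\delta'/\eta^k)^{1/L}$ of the same near zero, a contradiction.

Now select plausible laws greedily, each more than $\varepsilon$ from the previous ones, and stop after at most $L$. By the preceding argument, every plausible law is within $\varepsilon$ of the list. This proves b).

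For a), suppose that $L+1$ distinct witness laws share a bag law. Apply the same argument with $\delta'=0$, with indicators $\phi_{ij}$ that distinguish the laws, and with any sufficiently small $\varepsilon>0$. We obtain $L+1$ distinct near zeros, which is impossible. ∎

### A.3 Proof of Theorem 2: Counting Zeros

For $p=0$ the upper bound is $L\le k$. Let $0<p<1/2$ and put $r=p/(1-p)\in(0,1)$, so that

$$\frac{1+r}{1-r}=\frac1{1-2p}.$$

Since $g_{1_A}(a)=a^kf(1-1/a)$, we must count the zeros of $f$ in $[-1/r,0]$. We have $|f|\le1$ on the unit disc. By (1),

$$f(1/2)\ge(1-q)\,G(1/2)\ge c_0:=(1-q)2^{-m-1}.$$

For a zero $\zeta\in[-r,0]$, the Blaschke factor $(z-\zeta)/(1-\zeta z)$ has modulus at most $(1+2r)/(2+r)<1$ at $z=1/2$. Dividing $f$ by these factors and applying the maximum principle shows that there are $O(1)$ such zeros.

For the others we use the Fourier method behind the Erdős–Turán theorem [19, 20]. The function $\log|f|$ is subharmonic and nonpositive on the disc, and the Poisson kernel at $1/2$ is at least $1/3$. Therefore

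$$\int_0^{2\pi}\big|\log|f(e^{i\theta})|\big|\,\frac{d\theta}{2\pi}\le H:=3\log(1/c_0).$$

For each zero $\zeta$, let $\zeta^*=\zeta$ if $|\zeta|\le1$, and $\zeta^*=1/\bar\zeta$ otherwise. Up to an additive constant, $\log|e^{i\theta}-\zeta|$ equals $\log|1-\zeta^*e^{-i\theta}|$. Expanding the logarithm gives, for $j\ge1$,

$$\Big|\sum_\zeta\operatorname{Re}(\zeta^*)^j\Big|=2j\,\Big|\int_0^{2\pi}\log|f(e^{i\theta})|\cos(j\theta)\,\frac{d\theta}{2\pi}\Big|\le2jH.$$

Define $W(\omega)=1+2\sum_{j\ge1}e^{-j^2/\sqrt k}\operatorname{Re}\omega^j$ for $|\omega|\le1$. It is the harmonic extension of a wrapped Gaussian density, so $W\ge0$. Summing over the at most $k$ zeros,

$$\sum_\zeta W(-\zeta^*)\le k+4H\sum_{j\ge1}je^{-j^2/\sqrt k}=k+O(\sqrt k).$$

A zero in $[-1/r,-r)$ has $-\zeta^*\in[r,1]$. It contributes at least

$$W(r)\ge\frac{1+r}{1-r}-\frac2{\sqrt k}\sum_{j\ge1}j^2r^j=\frac1{1-2p}-O(k^{-1/2}).$$

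Hence $L\le(1-2p)k+O(\sqrt k)$.

### A.4 Proof of Theorem 2: Hard Backgrounds

We first construct a count distribution that is almost always zero, yet whose generating function has a zero of nearly the largest possible order.

**Lemma 2** *Fix $0<p<1/2$ and $0<q<1$. For all large $K$ there are an integer $\mu\ge(1-2p)K-O(K^{1/3}\log^{2/3}K)$ and a polynomial $\sum_{j=0}^KR_jz^j$ divisible by $(1+rz)^\mu$, with all $R_j>0$, $\sum_jR_j=1$ and $R_0>1-q$.*

*Proof.* **Step 1: an extrapolation bound.** Let $\pi$ be a real polynomial of degree less than $\mu$, and put $v_i=\pi(K-i)(-r)^{i-K}$ for $i\ge0$. Then

$$v(w)=\sum_{i\ge0}v_iw^i=\frac{\tilde\pi(w)}{(1+rw)^\mu},\qquad\deg\tilde\pi<\mu.$$

Let $b(w)=(w+r)/(1+rw)$. The function $v/b^\mu=\tilde\pi(w)/(w+r)^\mu$ is analytic on $|w|>r$, including at infinity. Its mean square on the circle $|w|=e^x$ is thus nonincreasing in $x\ge0$.

The identity $|b|^2=1+(1-r^2)(|w|^2-1)/|1+rw|^2$ shows that $|b|=1$ on the unit circle. It also shows that for $1<e^x<1/r$ the maximum of $\log|b|$ on $|w|=e^x$ is

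$$\xi(x)=\log\frac{e^x-r}{1-re^x}.$$

By Parseval's identity, $\sum_iv_i^2e^{2ix}\le e^{2\mu\xi(x)}\sum_iv_i^2$, where $i$ is the summation index. Therefore

$$\sum_{i\ge K}v_i^2\le e^{2(\mu\xi(x)-Kx)}\sum_{i\ge0}v_i^2.$$

The function $\xi$ is odd and $\xi'(0)=1/(1-2p)$. So $\xi(x)\le x/(1-2p)+C_1x^3$ for small $x>0$, with $C_1>0$. Choose

$$x=\Big(\frac{\log K}K\Big)^{1/3},\qquad\mu=\Big\lfloor(1-2p)\big(K-(C_1+6)K^{1/3}\log^{2/3}K\big)\Big\rfloor.$$

Then $\mu\xi(x)-Kx\le-6\log K$, and hence $v_K^2\le2K^{-12}\sum_{i<K}v_i^2$. For large $K$ this gives

$$|\pi(0)|\le K^{-5}\max_{1\le j\le K}|\pi(j)|\,r^{-j}\qquad(\deg\pi<\mu).\tag{7}$$

**Step 2: interpolation nodes.** Choose integers $1\le j_1<\dots<j_\mu\le K$ maximizing $\prod_{a<a'}(j_{a'}-j_a)\prod_ar^{-j_a}$. Let $\lambda_a$ be their Lagrange basis polynomials. Exchanging $j_a$ for $j$ cannot increase the product, so $|\lambda_a(j)|r^{-j}\le r^{-j_a}$ for all integers $1\le j\le K$. By (7),

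$$|\lambda_a(0)|\,r^{j_a}\le K^{-5}.$$

**Step 3: signs.** Put $j_a'=a+2\lfloor(j_a-a)/2\rfloor$. Since $j_a-a$ is nonnegative and nondecreasing, these nodes are positive and strictly increasing. They satisfy $j_a-1\le j_a'\le j_a$ and $j_a'\equiv a\pmod2$. Moreover,

$$|j_{a'}-j_a|\le|j'_{a'}-j_a'|+1\le|j'_{a'}-j_a'|\Big(1+\frac1{|a'-a|}\Big).$$

The new Lagrange coefficient $\lambda_a'(0)=\prod_{a'\ne a}j'_{a'}/(j'_{a'}-j_a')$ has sign $(-1)^{a-1}$. The last factors above telescope, so $|\lambda_a'(0)|\le a(\mu-a+1)|\lambda_a(0)|$. Thus the numbers $c_a=|\lambda_a'(0)|r^{j_a'}$ are at most $K^{-3}/r$, and their sum is at most $K^{-2}/r$.

For $\deg\pi<\mu$, the parity of the nodes and Lagrange's formula give

$$\pi(0)+\sum_ac_a\,\pi(j_a')\,(-1/r)^{j_a'}=\pi(0)-\sum_a\lambda_a'(0)\,\pi(j_a')=0.$$

Taking falling factorials for $\pi$ shows that $1+\sum_ac_az^{j_a'}$ vanishes to order at least $\mu$ at $-1/r$. Add a sufficiently small positive multiple of $(1+rz)^\mu(1+z+\dots+z^{K-\mu})$, and normalize. ∎

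**Notation for the lower bounds.** On a finite space we identify a bag law with its functional (1). This is a homogeneous polynomial in the variables $u(x)$, whose coefficients are the probabilities of the multisets. A measure on instances is a linear form, and a union of independent bags corresponds to a product. The symbols $\preceq$ and $|\cdot|$ act coefficientwise.

We use Fano's inequality in the following form. Suppose that $|F_\sigma-F|\preceq\omega F$ for $\sigma=1,\dots,D$, and that a list of at most $k<D$ indices contains the true $\sigma$ with probability at least $3/4$. Then

$$n\omega^2\ge\tfrac34\log(D/k)-\log2.\tag{8}$$

Indeed, $\mathrm{KL}(F_\sigma\|F)\le\chi^2(F_\sigma\|F)\le\omega^2$. If the data come from $F$, the list contains an independent uniform $\sigma$ with probability at most $k/D$. Data processing gives (8).

**The construction.** Let $K=k-1$, take $\mu$ and $R_j$ from Lemma 2, and set $\ell=\mu+1$. For the finitely many remaining $k$, take $\mu=0$ and any positive probabilities $R_j$ with $R_0>1-q$, and enlarge $C$ in (3).

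Let $D=2^d$ and $\mathcal X=\{0,1\}\times\{\pm1\}^D$. An instance consists of a bit and marks $y_1,\dots,y_D$, and $A$ is the set where the bit is 1. Let $U_0,U_1$ be the uniform laws given the bit. Put

$$P=(1-p)U_0+pU_1,\qquad R=\sum_jR_jU_1^jU_0^{K-j}.$$

By Lemma 2, $R=P^{\ell-1}S$ for a real form $S$ in $U_0,U_1$. Since all $R_j$ are positive, there is $\Gamma\ge1$, independent of $D$, with

$$|S|\,P^{\ell-1}\preceq\Gamma R.\tag{9}$$

For $p=0$, take instead $\ell=k$, $R=P^{k-1}$ and $S=\Gamma=1$.

Let $e_\sigma$ be the signed measure with density $y_\sigma$ with respect to $P$. Then $|e_\sigma|=P$, and $e_\sigma$ annihilates every function of the bit.

For a), take distinct $\varepsilon_1,\dots,\varepsilon_\ell\in(0,\varepsilon)$ and put $P_i=P+\varepsilon_ie_1$. By (9),

$$\Big|S\prod_{j\ne i}P_j-R\Big|\preceq\big((1+\varepsilon)^{\ell-1}-1\big)\Gamma R.$$

For small $\varepsilon$, the form $S\prod_{j\ne i}P_j$ is therefore nonnegative. It agrees with $R$ on functions of the bits, so it is a probability law with false alarm rate $1-R_0<q$. Also $P_i(A)=p$. The bag law $S\prod_jP_j$ thus admits each $P_i$ as its witness law. By Theorem 1a, this also gives $\ell\le L$.

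For b), let $\varepsilon\le1/(2\Gamma)$ and put

$$P_\sigma=P+\varepsilon e_\sigma,\qquad R^\sigma=S\sum_{j=0}^{\ell-1}P^{\ell-1-j}(-\varepsilon e_\sigma)^j.$$

By (9), $|R^\sigma-R|\preceq2\varepsilon\Gamma R$, so $R^\sigma$ is an admissible background as before. The bag law is

$$F_\sigma=P_\sigma R^\sigma=S\big(P^\ell-(-\varepsilon e_\sigma)^\ell\big).$$

With $F=PR$, it satisfies $|F_\sigma-F|\preceq\Gamma\varepsilon^\ell F$.

Let $\Phi$ consist of the $D$ indicators $1\{y_\sigma=1\}$. Its pseudo-dimension is at most $d$, and the $P_\sigma$ are pairwise $\varepsilon/2$ apart. A list with error $\varepsilon/5$ therefore yields at most $k$ indices containing $\sigma$. By (8), $n\Gamma^2\varepsilon^{2\ell}\ge(d/4)\log2$. Rescaling $\varepsilon$ completes the proof of Theorem 2. ∎

### A.5 Proof of Theorem 3

Let $z_0=1-1/P(A)\in[-1,0]$. For $z\in[z_0,1]$, put

$$t=1-P(A)+P(A)z\in[0,1],\qquad w_j=\Pr(J=j),\qquad f_j(z)=\mathbb E[z^{N(B_0)}\mid J=j].$$

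On this interval $z^\nu\ge z_0$ for every $\nu\ge1$. Hence $1\ge f_j(z)\ge1-q(1-z_0)\ge\gamma$. By (1), $f(z)=\sum_jw_jt^jf_j(z)$, and so

$$\gamma G(t)\le f(z)\le G(t).\tag{10}$$

Split $T_z$ into witness terms and background terms. Given $J=j$, each of the $j$ witnesses contributes $P\phi\cdot t^{j-1}f_j(z)$. Each background instance contributes at most $t^j$ in absolute value. Therefore

$$|T_z(\phi)-\alpha P\phi|\le kG(t),\qquad\alpha=\sum_jjw_jt^{j-1}f_j(z),\qquad t\alpha\ge\gamma G(t).\tag{11}$$

Work on the event of Lemma 1(ii). We have $\hat f(z_0)\le\delta$ and $\hat f(1)=1>2\delta$. So $\hat z\in(z_0,1)$ and $\hat f(\hat z)=2\delta$. Take $z=\hat z$. Then $\delta\le f(z)\le3\delta$, and (10) gives

$$\delta\le G(t)\le3\delta/\gamma.$$

In particular $\alpha>0$. For $\phi\in\Phi\cup\{1\}$, (11) yields

$$|\hat T_z(\phi)-\alpha P\phi|\le kG(t)+k\delta\le2kG(t)\le\frac{2kt}\gamma\,\alpha\le\frac\varepsilon4\,\alpha.$$

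Thus $\hat T_z(1)\ge\alpha/2$ and $|\hat T_z(\phi)-P\phi\cdot\hat T_z(1)|\le\varepsilon\alpha/2$. Dividing proves the error bound. On $\mathcal M$ we have $G(t)\ge t^m/2$, so error $\varepsilon$ is reached once $\delta\le(\gamma/6)\big(\gamma\varepsilon/(8k)\big)^m$. ∎

### A.6 Proof of Theorem 4

In both parts $A$ is a single point $*$, which never occurs in the background, and $U_*$ is the point mass there. Constants depend only on $m$ and $p$, and $\varepsilon$ is small.

**a)** Let $\mathcal X=\{*\}\cup\{\pm1\}^D$ with $D=2^d$. Let $U$ be uniform on the cube, and let $e_\sigma=y_\sigma U$. Define the probability laws

$$P=pU_*+(1-p)U,\qquad P_\sigma=P+\varepsilon e_\sigma,\qquad V_\sigma=U-e_\sigma,$$

and set

$$F_\sigma=\frac{(P_\sigma+\varepsilon V_\sigma)^m-(\varepsilon V_\sigma)^m}{(1+\varepsilon)^m-\varepsilon^m}\,U^{k-m},\qquad F=\frac{(P+\varepsilon U)^m}{(1+\varepsilon)^m}\,U^{k-m}.$$

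The binomial expansion shows that $F_\sigma$ is a bag law with witness law $P_\sigma$ and $1\le J\le m$. We have $P_\sigma+\varepsilon V_\sigma=P+\varepsilon U$ and $V_\sigma\preceq2P/(1-p)$. Hence $|F_\sigma-F|\preceq C\varepsilon^mF$. The indicators $1\{y_\sigma=1\}$ separate the $P_\sigma$ by $\varepsilon/2$. Apply (8) with lists of size one.

**b)** Let $\mathcal X=\{*,0,1\}$, with point masses $U_*,U_0,U_1$. Put

$$e=U_1-U_0,\qquad P=pU_*+\tfrac{1-p}2(U_0+U_1),\qquad P'=P-\varepsilon e.$$

Let $V_\theta=U_0+\theta e$, $v(\theta)=\theta(1-\theta)$, and $I_\nu[h]=\int_0^1V_\theta^\nu h(\theta)\,d\theta$. If $h$ is a polynomial vanishing at $0$ and $1$, integration by parts gives

$$e\,I_\nu[h]=-\frac{I_{\nu+1}[h']}{\nu+1}.$$

Write $\omega=\varepsilon/k$. With $c_m=1$ and constants $c_j\ge0$ to be chosen, define a bag law $F$ with witness law $P$ by

$$ZF=\sum_{j=1}^mc_j\,\omega^{m-j}P^j\,I_{k-j}[v^{m+j}],$$

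where $Z\ge\int_0^1v^{2m}$ is the normalizing constant. Substitute $P=P'+\varepsilon e$ and integrate by parts repeatedly. This gives

$$ZF=\sum_{i=0}^m\omega^{m-i}P'^{\,i}\,I_{k-i}[h_i],\qquad h_i=\sum_{j=\max(i,1)}^mc_j\binom ji\frac{(-k)^{j-i}\,(v^{m+j})^{(j-i)}}{(k-j+1)\cdots(k-i)},$$

where an empty product equals one.

We have $k/(k-m+1)\le m$ and $|(v^{m+j})^{(j-i)}|\le Cv^{m+i}$ on $[0,1]$. The term $j=i$ of $h_i$ is $c_iv^{m+i}$. So we can choose $c_{m-1},\dots,c_1$ in turn, depending only on $m$, to make $h_i\ge0$ for all $i\ge1$. Also $|h_0|\le Cv^m$. Finally $\int_0^1h_0=0$, since every term of $h_0$ is the derivative of a function vanishing at both endpoints.

It follows that $F'=F-Z^{-1}\omega^mI_k[h_0]$ is a bag law with witness law $P'$ and $1\le J\le m$.

Since $P\succeq\frac{1-p}2V_\theta$, we have $ZF\succeq(\frac{1-p}2)^mI_k[v^{2m}]$. Apply the Cauchy–Schwarz inequality to each coefficient, and use that the coefficients of $V_\theta^k$ sum to one:

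$$\chi^2(F'\|F)\le C\omega^{2m}\int_0^1\frac{h_0^2}{v^{2m}}\le C'\omega^{2m}.$$

The laws $P$ and $P'$ differ by $\varepsilon$ on the set $\{1\}$. An estimator with error $\varepsilon/3$ distinguishes $F$ from $F'$ with probability $3/4$. By Pinsker's inequality, this forces $n\omega^{2m}\ge c$. ∎

### A.7 Proofs for Section 4

*Proof of Proposition 1.* Append an independent uniform variable to every instance. This preserves the model and makes the randomized detector a set $A$. Since $\eta\le1/8$, a union bound shows that the false alarm rate is at most

$$\log(1/\eta)\,\kappa\,Qh\le\eta\log(1/\eta)\le\tfrac13.$$

By convexity, $\eta^s\le\eta+(1-s)_+$ for $s\ge0$. So the detector is silent on the whole bag with probability at most $2\eta$. By (1), the same probability is at least $\frac23G(1-P(A))$. Hence $G(1-P(A))\le3\eta\le G(1/2)$, and $P(A)\ge1/2$. ∎

*Proof of Corollary 1.* The quantity $\frac12Qh^2-Ph$ differs from $\frac12\|h-\Lambda\|_{L_2(Q)}^2$ by a constant. By Theorem 3 and Lemma 1(iii), the objective in (5) is uniformly within $b\varepsilon+b^2\delta/2$ of that quantity. This gives the first claim.

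The excess risk is the integral of $|\pi\Lambda-(1-\pi)|$ with respect to $Q$ over the set where the rule disagrees with the Bayes rule. On that set $(1-\pi)/\pi$ lies between $\hat h$ and $\Lambda$, so the integrand is at most $\pi|\hat h-\Lambda|$. ∎

## References

[1] Dietterich, T.G., Lathrop, R.H., Lozano-Pérez, T.: Solving the multiple instance problem with axis-parallel rectangles. Artificial Intelligence **89** (1997)

[2] Li, F., Sminchisescu, C.: Convex multiple-instance learning by estimating likelihood ratio. In: NIPS. (2010)

[3] Gehler, P., Chapelle, O.: Deterministic annealing for multiple-instance learning. In: AISTATS. (2007)

[4] Blum, A., Kalai, A.: A note on learning from multiple-instance examples. Machine Learning **30** (1998)

[5] Sabato, S., Tishby, N.: Multi-instance learning with any hypothesis class. JMLR **13** (2012)

[6] Doran, G., Ray, S.: Multiple-instance learning from distributions. JMLR **17** (2016)

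[7] Kozdoba, M., Moroshko, E., Shani, L., Takagi, T., Katoh, T., Mannor, S., Crammer, K.: Multi instance learning for unbalanced data. arXiv:1812.07010 (2018)

[8] Applebaum, L., Busa-Fekete, R., Chen, A.Y., Gentile, C., Koren, T., Mokhtari, A.: Statistical learning from attribution sets. arXiv:2602.06276 (2026)

[9] Blanchard, G., Lee, G., Scott, C.: Semi-supervised novelty detection. JMLR **11** (2010)

[10] Zhu, Y., Fjeldsted, A., Holland, D., Landon, G., Lintereur, A., Scott, C.: Mixture proportion estimation beyond irreducibility. In: ICML. (2023)

[11] Kanamori, T., Hirose, Y., Yamamoto, S.: Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914 (2026)

[12] Clark, D.E.: Deconvolution of point processes. arXiv:1202.0951 (2012)

[13] Lamy, L.: The econometrics of auctions with asymmetric anonymous bidders. Journal of Econometrics **167** (2012)

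[14] Vidal, R., Ma, Y., Sastry, S.: Generalized principal component analysis (GPCA). IEEE PAMI **27** (2005)

[15] Blum, A., Mitchell, T.: Combining labeled and unlabeled data with co-training. In: COLT. (1998)

[16] Moitra, A., Saks, M.: A polynomial time algorithm for lossy population recovery. In: FOCS. (2013)

[17] Polyanskiy, Y., Suresh, A.T., Wu, Y.: Sample complexity of population recovery. In: COLT. (2017)

[18] Charikar, M., Steinhardt, J., Valiant, G.: Learning from untrusted data. In: STOC. (2017)

[19] Erdős, P., Turán, P.: On the distribution of roots of polynomials. Annals of Mathematics **51** (1950)

[20] Soundararajan, K.: Equidistribution of zeros of polynomials. American Mathematical Monthly **126** (2019)

[21] van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
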